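# Convergence and Rigidity Theorems for Tseng's Method with a Borrowed Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent parallel algorithm for common zeros of sums of monotone operators selects its forward-backward step and its Tseng correction by two separate farthest-point searches. The correction may then be computed with an operator $C$ other than the forward operator $B$. We ask which operators $C$ can be used in this way, for the anchored iteration with small stepsizes in a real Hilbert space. Let $B$ and $C$ be bounded and linear, with $B$ monotone and $B+B^*$ of closed range. We prove that the method converges for all choices of the backward operators exactly when $P(C-B)C^kP$ is self-adjoint for every $k\ge0$, where $P$ projects onto $\ker(B+B^*)$. For bounded skew $B$ in dimension at least two, we also determine all monotone Lipschitz $C$ that work. They are necessarily affine, and if $B$ is injective, Tseng's correction is the only one. Two planar examples show that the algorithm with two searches can cycle or diverge to infinity.

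**Key Words:** Monotone operator, forward-backward-forward method, parallel algorithm, Halpern iteration, strong convergence, rigidity.

**Contents:** 1. Introduction. 2. Preliminaries. 3. Main Results. 4. Numerical Examples.

## 1. Introduction

Let $H$ be a real Hilbert space. Many feasibility and equilibrium problems amount to finding a point of

$$\Gamma=\bigcap_{i=1}^N(A_i+B_i)^{-1}(0),\tag{1.1}$$

where each $A_i$ is maximal monotone and each $B_i:H\to H$ is monotone and Lipschitz. For one pair $(A,B)$, Tseng's method [17] takes a forward-backward step and then corrects it:

$$z=(I+rA)^{-1}(x-rBx),\qquad v=z+r(Cx-Cz),\qquad C=B.\tag{1.2}$$

For several pairs, one may compute all the steps in parallel and keep the one farthest from $x$. See Petrot et al. [13], and [3,6] for recent work on this type of control.

Oyewole, Jolaoso, Mewomo and Khan [12] combined these ideas with a Halpern anchor [9] in Banach spaces. Their algorithm (3.2) has an unusual feature. After choosing the farthest $z$, it corrects $z$ with each of $B_1,\dots,B_N$ and makes a second farthest-point search. Their proof treats the two selected indices as equal, but they need not be. This suggests the following question.

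> Which operators $C$ can be borrowed for the correction in (1.2) without losing convergence?

Some sufficient conditions are known. The closest result is that of Briceño-Arias and Davis [4], who allow a monotone Lipschitz $C$ when $B-C$ is inverse strongly monotone. Latafat and Patrinos [10] and Giselsson [8] obtain other corrections from a change of metric, an idea that we also use. In [7] a surrogate replaces an adjoint throughout the iteration, which alters the problem being solved. Mishchenko et al. [11] observed that the stochastic extragradient method can diverge when its two steps use independent samples. We know of no earlier characterization of the permissible corrections.

In this paper, we give such characterizations for small stepsizes.

1. For bounded linear $B$ and $C$, with $B$ monotone and $B+B^*$ of closed range, Theorem 3.7 gives a necessary and sufficient algebraic condition.
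2. For bounded skew $B$ and $\dim H\ge2$, Theorem 3.8 classifies all monotone Lipschitz corrections, with no smoothness assumption.
3. For $\dim H\ge2$, the monotone Lipschitz corrections that work with all $\alpha$-inverse strongly monotone $B_i$ are exactly the affine maps with self-adjoint linear part (Corollary 3.9).

Section 4 shows that [12, Theorem 3.3], as printed, fails in $\mathbb R^2$. In Hilbert spaces, convergence for (1.1) is restored by deleting the second search.

Rotations are a familiar test for splitting methods [14,15], and we use them to detect asymmetry of $C-B$. To detect nonlinearity of $C$, we use cycles between two segments.

## 2. Preliminaries

An operator $B$ is $\alpha$-inverse strongly monotone if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y$. We call $B$ *skew* if it is bounded and linear with $B^*=-B$. The normal cone operator of a closed convex set $S$ is denoted by $\mathcal N_S$.

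If $K$ is bounded, self-adjoint and strongly positive, we put $\langle x,y\rangle_K=\langle Kx,y\rangle$. The projection onto $\Gamma$ in the corresponding norm is denoted by $P^K_\Gamma$.

**Lemma 2.1.** [1] *Let $A$ be maximal monotone, let $B:H\to H$ be monotone and Lipschitz, and put $T=(I+rA)^{-1}(I-rB)$ with $r>0$. Then $A+B$ is maximal monotone. Its graph is sequentially closed in the weak-strong topology, and its zero set is closed, convex and equal to the fixed point set of $T$. Moreover,*

$$z=Tx\iff x-z-r(Bx-Bz)\in r(A+B)z.\tag{2.1}$$

**Lemma 2.2.** [16] *Let $s_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $s_{n+1}\le(1-\beta_n)s_n+\beta_nt_n$. Suppose that $\limsup_k t_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

A Borel subset of a separable Hilbert space is *Gauss null* if it is null for every nondegenerate Gaussian measure.

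**Lemma 2.3.** [2, Chapter 6] *A Lipschitz map $C$ of a separable Hilbert space into itself has a bounded linear Gâteaux derivative $C'(x)$ outside a Gauss null set.*

We shall use the following consequence of Fubini's theorem. Let $Z$ be Gauss null and let $V$ be a finite-dimensional subspace. Then, for a dense set of points $a$, the set $Z\cap(a+V)$ is Lebesgue null in $a+V$.

## 3. Main Results

Throughout, $\Gamma$ is given by (1.1) and is nonempty, and $T_i=(I+rA_i)^{-1}(I-rB_i)$. Given $u,x_0\in H$, we consider the process

$$\begin{cases}
i_n\in\operatorname{argmax}_i\|T_ix_n-x_n\|,\qquad z_n=T_{i_n}x_n,\\
v_n=z_n+r(C_nx_n-C_nz_n),\\
x_{n+1}=\beta_nu+(1-\beta_n)v_n,
\end{cases}\tag{3.1}$$

where $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$. We write $d_n=x_n-z_n$. The *two-search rule* is

$$C_n=B_{j_n},\qquad j_n\in\operatorname{argmax}_j\|z_n+r(B_jx_n-B_jz_n)-x_n\|.\tag{3.2}$$

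With this rule, (3.1) is the algorithm of [12] in the case where both spaces and the constraint set equal $H$, the linear and demimetric mappings are the identity, and the equilibrium data vanish.

We say that $C$ is **admissible for $B$ at stepsize $r$** if every sequence (3.1) with all $B_i=B$ and all $C_n=C$ converges strongly to a point of $\Gamma$. This is required for all $N$, $A_1,\dots,A_N$, $u$, $x_0$ and $\{\beta_n\}$ as above.

We begin with two lemmas that give convergence.

**Lemma 3.1.** *Let the $C_n$ have a common Lipschitz constant, and let $K$ be bounded, self-adjoint and strongly positive. Suppose that for some $\delta>0$,*

$$\|v_n-p\|_K^2\le\|x_n-p\|_K^2-\delta\|d_n\|^2\qquad(n\ge0,\ p\in\Gamma).\tag{3.3}$$

*Then $x_n\to P_\Gamma^Ku$.*

*Proof.* Put $p=P^K_\Gamma u$ and $s_n=\|x_n-p\|_K^2$. We have

$$s_{n+1}\le\beta_n\|u-p\|_K^2+(1-\beta_n)(s_n-\delta\|d_n\|^2),$$

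$$s_{n+1}\le(1-\beta_n)s_n+2\beta_n\langle u-p,x_{n+1}-p\rangle_K.$$

The first inequality shows that $\{x_n\}$ is bounded. It also shows that $d_{n_k}\to0$ whenever $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$.

Along such a subsequence, $x_{n_k+1}-x_{n_k}\to0$, and $x_{n_k}-T_ix_{n_k}\to0$ for every $i$ by the choice of $i_n$. By Lemma 2.1, all its weak cluster points lie in $\Gamma$. Hence $\limsup_k\langle u-p,x_{n_k+1}-p\rangle_K\le0$, and Lemma 2.2 applies. □

For instance, suppose that $C_n=B_{i_n}$, the $B_i$ are $L$-Lipschitz and $rL<1$. Tseng's inequality [17] gives (3.3) with $K=I$ and $\delta=1-r^2L^2$. Thus the method converges when the second search is deleted.

**Lemma 3.2.** *For $c,\lambda>0$ there is $r_0>0$ with the following property. Let $0<r<r_0$, let $P$ be an orthogonal projection, and let $B,C,K$ be linear, with $\|B\|,\|C\|\le c$, $K=K^*$ and $\|K-I\|\le cr$. Suppose that*

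$$\langle Bw,w\rangle\ge\lambda\|w-Pw\|^2\quad(w\in H),\qquad PK(I-rC)=P(I-rB).$$

*Then, for every maximal monotone $A$ and every zero $p$ of $A+B$, the points in (1.2) with correction $C$ satisfy*

$$\|v-p\|_K^2\le\|x-p\|_K^2-\tfrac12\|x-z\|^2.$$

*Proof.* Put $M=I-rC$, $U=I-rB$, $d=x-z$ and $w=z-p$, so that $v=x-Md$. By (2.1) and the monotonicity of $A$,

$$\langle Ud,w\rangle\ge r\langle Bw,w\rangle\ge r\lambda\|w-Pw\|^2.$$

The operator $E=KM-U$ satisfies $PE=0$ and $\|E\|\le c_1r$, where $c_1$ depends only on $c$ for $r\le1$. Therefore

$$\langle KMd,w\rangle\ge r\lambda\|w-Pw\|^2-c_1r\|d\|\|w-Pw\|\ge-\frac{c_1^2r}{4\lambda}\|d\|^2.$$

It follows that

$$\|x-p\|_K^2-\|v-p\|_K^2=2\langle KMd,w\rangle+\langle KMd,2d-Md\rangle\ge(1-O(r))\|d\|^2.\qquad\square$$

Next, we show that an attracting cycle survives the anchor.

**Lemma 3.3.** *Let $a\ne b$ lie outside $\Gamma$, and let $\rho<1$. Suppose that $\|v_n-b\|\le\rho\|x_n-a\|$ whenever $x_n$ is near $a$, and likewise with $a$ and $b$ exchanged. For every $u$ there is $\bar\beta>0$ such that, if $x_0$ is near $a$ and all $\beta_n\le\bar\beta$, then*

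$$x_{2n}\to a,\qquad x_{2n+1}\to b,\qquad\inf_n\operatorname{dist}(x_n,\Gamma)>0.$$

*Proof.* Choose $\varepsilon$ so that the closed $\varepsilon$-balls about $a$ and $b$ lie in the given neighbourhoods and have positive distance from $\Gamma$. Let $\varepsilon_n$ be the distance from $x_n$ to $a$ for even $n$, and to $b$ for odd $n$. Put $R=\max\{\|u-a\|,\|u-b\|\}$. If $\varepsilon_n\le\varepsilon$, then $\varepsilon_{n+1}\le\rho\varepsilon_n+\beta_nR$. It suffices to take $\varepsilon_0\le\varepsilon$ and $\bar\beta R\le(1-\rho)\varepsilon$. □

In the next three lemmas $B$ is skew. For any maximal monotone $F$, the operator $A=F-B$ is then maximal monotone, and (2.1) becomes

$$z=Tx\iff(I-rB)(x-z)\in rFz.\tag{3.4}$$

This description is unaffected by a change of origin.

**Lemma 3.4.** *Let $B$ be skew, let $C$ be Lipschitz, and put $D=C-B$. Suppose that $\oint\langle Dx,dx\rangle\ne0$ along some circle in $H$. Then, for every sufficiently small $r$, $C$ is not admissible for $B$, and $N=1$ suffices to show this.*

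*Proof.* We may assume that the circle has centre $0$ and radius $R$, and lies in a two-dimensional subspace $V$. Let $P$ be the orthogonal projection onto $V$, and let $J$ be a rotation of $V$ through a right angle. Let $\mathcal I(s)$ be the circulation of $D$ along $\theta\mapsto e^{-\theta J}y$, where $y\in V$ and $\|y\|=s$. Choose the sign of $J$ so that $\mathcal I(R)>0$.

Let $\ell$ be a common Lipschitz constant of $B,C,D$, and put $\rho=r\ell$. All implied constants below are absolute, provided $\rho$ is small. Choose an integer $m$ with $\sigma:=2\pi/m\le\rho^2$, and put

$$\Omega=e^{-\sigma J},\qquad F=\mathcal N_V+(\sigma/r)JP.$$

Then $\Gamma=\{0\}$. Fix $u$, and take weights with $\beta_n(2+2\|u\|/R)\le\sigma^2$.

*One step.* Write $y_n=Px_n$. Suppose that

$$\|x_n-y_n\|\le\sigma\|y_n\|\tag{3.5}$$

and $\|y_n\|\ge R/2$. By (3.4), $z_n\in V$ and $Pd_n=\sigma Jz_n+rPBd_n$. Since $z_n=y_n-Pd_n$, this gives $d_n=O(\sigma\|y_n\|)$. The anchor term $\beta_n(u-v_n)$ has norm at most $\sigma^2\|y_n\|$. Hence

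$$x_{n+1}-z_n=O(\rho\sigma\|y_n\|),\tag{3.6}$$

$$y_{n+1}=\Omega y_n+rP(Dx_n-Dz_n)+O(\sigma^2\|y_n\|).\tag{3.7}$$

In particular, $y_{n+1}=\Omega y_n+O(\rho\sigma\|y_n\|)$. Since $z_n\in V$, (3.6) shows that (3.5) holds at $n+1$.

*One turn.* Suppose that $x_0$ satisfies (3.5) and that $s=\|y_0\|\ge R$. Put $\gamma_n=\Omega^ny_0$. Since $m\sigma=2\pi$, induction gives

$$x_n=\gamma_n+O(\rho s),\qquad\|y_n\|\ge R/2\qquad(0\le n\le m).\tag{3.8}$$

Take the inner product of (3.7) with $\gamma_{n+1}$, sum over $n$, and use (3.6) to replace $z_n$ by $x_{n+1}$. As $\gamma_m=\gamma_0=y_0$, we get

$$\langle y_m,y_0\rangle=s^2+r\sum_{n<m}\langle Dx_n-Dx_{n+1},\gamma_{n+1}\rangle+O(\rho^2s^2).$$

Summation by parts turns the sum into

$$\sum_{n<m}\langle Dx_n,\gamma_{n+1}-\gamma_n\rangle+\langle Dx_0-Dx_m,y_0\rangle.$$

By (3.8), this equals $\mathcal I(s)+O(\ell\rho s^2)$. Thus

$$\|y_m\|\ge s+r\,\mathcal I(s)/s-O(\rho^2s).\tag{3.9}$$

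Choose $\delta>0$ such that $\mathcal I\ge\mathcal I(R)/2$ on $[R,R+\delta]$. For small $r$, (3.9) gives $\|y_m\|\ge R$ when $s\le R+\delta$, and (3.8) gives the same when $s>R+\delta$. The argument can therefore be repeated on every turn. So $\|x_n\|\ge R/2$ for all $n$. □

**Lemma 3.5.** *Let $B$ be skew, let $C$ be Lipschitz, let $a\neq b$, and put $e=Ca-Cb$. Suppose that the two-sided directional derivatives $C'(a)e$ and $C'(b)e$ exist, and that their difference is not a multiple of $a-b$. Then, for every sufficiently small $r$, $C$ is not admissible for $B$, and $N=2$ suffices to show this.*

*Proof.* For small $r$, the contraction principle gives $z,z'$ with

$$b=z+r(Ca-Cz),\qquad a=z'+r(Cb-Cz').$$

Then $z=b-re+o(r)$ and $z'=a+re+o(r)$. Put $d=a-z$ and $d'=b-z'$. As $r\to0$, we have $d\to a-b$ and

$$\frac{d+d'}{r^2}=\frac{(Ca-Cz')+(Cb-Cz)}r\longrightarrow C'(b)e-C'(a)e.$$

So $d$ and $d'$ are linearly independent for small $r$. The same holds for $Ud$ and $Ud'$, where $U=I-rB$.

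Choose $\nu$ with $\langle Ud,\nu\rangle=\langle Ud',\nu\rangle=-1$. For a large positive multiple $p$ of $\nu$,

$$\langle Ud,p-z\rangle<0,\qquad\langle Ud',p-z'\rangle<0.\tag{3.10}$$

Let $S_1=[z,p]$, $S_2=[z',p]$ and $A_i=\mathcal N_{S_i}-B$. Then $\Gamma=S_1\cap S_2$ contains $p$. By (3.4) and (3.10), $T_1x=z$ for $x$ near $a$, and $T_2x=z'$ for $x$ near $b$. In particular, $a,b\notin\Gamma$.

The map $T_2$ is $(1+r\|B\|)$-Lipschitz and fixes $z'$. Hence $\|a-T_2a\|=O(r)$, whereas $\|a-T_1a\|\to\|a-b\|$. For small $r$, the index $1$ is therefore selected near $a$. There we have

$$v_n=z+r(Cx_n-Cz)=b+r(Cx_n-Ca).$$

The symmetric statement holds near $b$, and Lemma 3.3 applies. □

The last lemma shows that only affine maps pass both tests.

**Lemma 3.6.** *Let $H$ be separable with $\dim H\ge2$, let $B$ be skew, and let $C$ be monotone and Lipschitz. Suppose that, at all points $x\ne y$ of Gâteaux differentiability, $C'(x)-B$ is self-adjoint and*

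$$(C'(x)-C'(y))(Cx-Cy)\in\mathbb R(x-y).\tag{3.11}$$

*Then $C$ is affine.*

*Proof.* **Step 1.** We claim that, for $s\ne0$, the Lipschitz function $q_s(x)=\|C(x+s)-Cx\|^2$ depends only on $\langle x,s\rangle$.

Let $0\ne\tau\perp s$ and $V=\operatorname{span}\{s,\tau\}$. For a dense set of $a$, the map $C$ is Gâteaux differentiable at almost every point of $a+V$. Differences of derivatives of $C$ are self-adjoint. So (3.11) gives, almost everywhere on such a plane,

$$\partial_\tau q_s(x)=2\big\langle\tau,(C'(x+s)-C'(x))(C(x+s)-Cx)\big\rangle=0.$$

Hence $q_s(x+\tau)=q_s(x)$ on these planes. By continuity, this holds everywhere.

**Step 2.** Put $\theta_s(x)=\limsup_{t\to0}t^{-2}q_{ts}(x)$. By Step 1, $\theta_s(x)=f_s(\langle x,s\rangle)$ for a bounded Borel function $f_s$. We show that $f_s$ is constant almost everywhere, using the classical differencing argument for ridge functions (see [5]).

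Take $\tau$, $V$ and $a$ as in Step 1. At points of differentiability, $\theta_s(x)=\|C'(x)s\|^2$. So, almost everywhere on $a+V$,

$$\theta_{s+\tau}+\theta_{s-\tau}=2\theta_s+2\theta_\tau.$$

Given $\eta\in\mathbb R$, choose $h_1,h_2,h_3\in V$ orthogonal to $\tau$, $s+\tau$, $s-\tau$ respectively, with $\langle h_k,s\rangle=\eta$. Taking differences along these three vectors removes every term except $\theta_s$. This leaves $\Delta_\eta^3f_s=0$ almost everywhere, where $\Delta_\eta f(t)=f(t+\eta)-f(t)$.

For almost every $t$, the sequence $k\mapsto f_s(t+k\eta)$ is thus a bounded polynomial, hence constant. Since $\eta$ is arbitrary, $f_s$ is constant almost everywhere.

**Step 3.** Apply Step 2 to a countable dense set of vectors $s$. We find that $C'(x)^*C'(x)$ is one and the same operator for all $x$ outside a Gauss null set $Z$.

Let $x,y\notin Z$, and put $X=C'(x)$, $Y=C'(y)$ and $E=X-Y$. Since $E=E^*$,

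$$X^*E+EY=X^*X-Y^*Y=0.$$

Choose unit vectors $w_k$ with $Ew_k-\mu w_k\to0$, where $|\mu|=\|E\|$. The last identity gives

$$\mu\big(\langle Xw_k,w_k\rangle+\langle Yw_k,w_k\rangle\big)\to0.$$

Both inner products are nonnegative by monotonicity, and their difference tends to $\mu$. Hence $\mu=0$.

So $C'$ equals a fixed operator $C_0$ outside $Z$. Integrating along a dense family of lines parallel to $s$, and using continuity, we obtain $C(x+s)-Cx=C_0s$ for all $x$ and $s$. □

We can now prove the two main theorems.

**Theorem 3.7.** *Let $B$ and $C$ be bounded linear operators on $H$. Suppose that $B$ is monotone and that $B+B^*$ has closed range. Let $P$ be the orthogonal projection onto $W=\ker(B+B^*)$, and consider the condition*

$$P(C-B)C^kP\ \text{ is self-adjoint for every }k\ge0.\tag{3.12}$$

*(i) If (3.12) holds, then $C$ is admissible for $B$ at every sufficiently small $r$. The limit of (3.1) is $P_\Gamma^Ku$, where*

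$$K=PQ+Q^*P-PQP+I-P,\qquad Q=(I-rB)(I-rC)^{-1}.$$

*(ii) If (3.12) fails, then for every sufficiently small $r$ there are a single maximal monotone linear relation $A$ with $\Gamma=\{0\}$ and a point $x_0$ such that $\|x_n\|\to\infty$, for $u=0$ and every choice of the weights.*

*Proof.* For small $r$,

$$Q=I+\sum_{k\ge0}r^{k+1}(C-B)C^k.$$

So $PQP$ is self-adjoint for all small $r$ if (3.12) holds, and for no sufficiently small $r>0$ otherwise.

(i) Here $K=K^*$, $K=I+O(r)$ and $PK=PQ$. Hence $PK(I-rC)=P(I-rB)$. The closed range assumption gives $\langle Bw,w\rangle\ge\lambda\|w-Pw\|^2$ for some $\lambda>0$. Lemmas 3.2 and 3.1 now apply.

(ii) Fix a small $r$, and put $M=I-rC$ and $U=I-rB$. There is a two-dimensional subspace $V\subset W$ such that

$$P_VQ|_V=G+\tau J,\qquad\tau\neq0.$$

Here $J$ is a rotation of $V$ through a right angle and $G$ is symmetric. Since $Q$ is close to $I$, $G$ is positive definite. For $\sigma\ne0$, let

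$$A=\mathcal N_V+P_V\big((\sigma/r)J-B\big)P_V.$$

The second summand is skew because $V\subset W$, so $A$ is maximal monotone. We have $\Gamma=\{0\}$. By (2.1), $z=Tx$ exactly when $z\in V$ and $P_VU(x-z)=\sigma Jz$. The map $\mathcal R:x\mapsto v=x-M(x-Tx)$ is linear.

Complexify, and consider the equation

$$\det\big(\zeta P_VU(M-\sigma\zeta)^{-1}|_V-J\big)=0.\tag{3.13}$$

At $\sigma=0$ it reads $\zeta^2\det G+(\zeta\tau-1)^2=0$. This has the simple root $\zeta_0=(\tau+\mathrm i\sqrt{\det G})^{-1}$, whose real part has the sign of $\tau$. So, for small $\sigma$ with $\sigma\tau<0$, equation (3.13) has a root $\zeta$ near $\zeta_0$. The number $\mu=1-\sigma\zeta$ is then nonreal, and $|\mu|>1$.

Let $z\ne0$ be a null vector of the matrix in (3.13). Put

$$d=\sigma\zeta(M-\sigma\zeta)^{-1}z,\qquad x=z+d.$$

Then $P_VUd=\sigma Jz$ and $Md=\sigma\zeta x$. Hence $Tx=z$ and $\mathcal Rx=\mu x$.

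Since $\mu$ is nonreal, the real and imaginary parts of $x$ are linearly independent. For $x_0=\operatorname{Re}x$ we therefore have $\|\mathcal R^nx_0\|\ge c|\mu|^n$ with $c>0$. If $u=0$, then $x_n=\prod_{k<n}(1-\beta_k)\,\mathcal R^nx_0$. Its norm tends to infinity because $\beta_k\to0$. □

**Theorem 3.8.** *Let $\dim H\ge2$, let $B$ be skew, and let $C:H\to H$ be monotone and Lipschitz. If*

$$Cx=Bx+\Lambda x+c,\qquad\Lambda=\Lambda^*\text{ bounded and linear},\quad\Lambda B=0,\quad c\in H,\tag{3.14}$$

*then $C$ is admissible for $B$ at every sufficiently small stepsize. Otherwise $C$ is inadmissible at every sufficiently small stepsize, already for systems with $N\le2$.*

*Proof.* Only differences of values of $C$ enter (3.1), so constants play no role. Under (3.14), $\Lambda(B+\Lambda)^k=\Lambda^{k+1}$ is self-adjoint for all $k$. Thus Theorem 3.7(i) applies with $P=I$.

Conversely, suppose that there are arbitrarily small stepsizes at which convergence holds for all systems with $N\le2$. By Lemma 3.4, $C-B$ has zero circulation along every circle.

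Every finite subset of $H$ lies in a closed separable subspace $H_0$, of dimension at least two, which is invariant under $B$ and $C$. To obtain $H_0$, repeatedly adjoin images and take closed spans. Let $x$ be a point of Gâteaux differentiability of $C|_{H_0}$, and put $X=C'(x)-B|_{H_0}$. For orthonormal $e_1,e_2\in H_0$, the circulation along the circle of radius $t$ about $x$ in these directions is

$$\pi t^2\big(\langle Xe_1,e_2\rangle-\langle Xe_2,e_1\rangle\big)+o(t^2).$$

So $X$ is self-adjoint. Lemma 3.5 gives (3.11) on $H_0$, and Lemma 3.6 shows that $C$ is affine on $H_0$.

It follows that $C=B+\Lambda+c$ on $H$, with $\Lambda$ self-adjoint. Monotonicity gives $\Lambda\ge0$. By Theorem 3.7(ii), condition (3.12) holds, and for $k=1$ it says that $\Lambda B=-B\Lambda$. Then $B$ commutes with $\Lambda^2$, and hence with its positive square root $\Lambda$. Therefore $\Lambda B=0$. □

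We deduce three corollaries. The first concerns the class of forward operators used in [12].

**Corollary 3.9.** *Let $\dim H\ge2$ and $\alpha,L>0$. Let $C$ be monotone and $L$-Lipschitz, and take $C_n=C$ in (3.1).*

*(i) Suppose that $C$ is affine with self-adjoint linear part $\Lambda$, and that $r<\min\{2\alpha,1/L\}$. Then, for every system with $\alpha$-inverse strongly monotone $B_i$, we have $x_n\to P_\Gamma^Ku$, where $K=(I-r\Lambda)^{-1}$.*

*(ii) For every other $C$ and every sufficiently small $r$, convergence to a solution fails for some system with $N\le2$ and all $B_i=0$.*

*Proof.* Part (ii) is Theorem 3.8 with $B=0$.

For (i), let $p\in\Gamma$ and $g=B_{i_n}x_n-B_{i_n}p$. Monotonicity of $A_{i_n}$ gives $\langle d_n-rg,z_n-p\rangle\ge0$. Hence

$$\langle d_n,x_n-p\rangle\ge\|d_n\|^2+r\alpha\|g\|^2-r\|g\|\|d_n\|\ge\Big(1-\frac r{4\alpha}\Big)\|d_n\|^2.$$

Since $v_n=x_n-K^{-1}d_n$ and $K^{-1}\le I$, inequality (3.3) holds with $\delta=1-r/(2\alpha)$. □

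**Corollary 3.10.** *Let $\dim H\ge2$, and let $B$ be skew and injective. Up to an additive constant, $B$ is the only monotone Lipschitz correction that is admissible for $B$ at arbitrarily small stepsizes.*

*Proof.* Such a $B$ has dense range, so $\Lambda B=0$ forces $\Lambda=0$. □

**Corollary 3.11.** *Let $B_1,\dots,B_N$ be bounded, linear and inverse strongly monotone, with closed ranges and a common kernel. For all sufficiently small $r$, independently of the $A_i$, the two-search algorithm (3.1)–(3.2) converges strongly to the metric projection of $u$ onto $\Gamma$.*

*Proof.* Let $P$ project onto the common kernel. A bounded monotone linear operator has the same kernel as its adjoint, so $PB_j=0$ for all $j$. For suitable $\alpha,\lambda>0$ we also have

$$\langle B_iw,w\rangle\ge\alpha\|B_iw\|^2\ge\lambda\|w-Pw\|^2.$$

Apply Lemma 3.2 with $K=I$, $B=B_{i_n}$ and $C=B_{j_n}$, and then Lemma 3.1. □

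**Remark 3.12.** In the linear case, the corrections of [4,17] satisfy $P(C-B)=0$, and (3.12) allows more. For example, let $G$ be bounded and linear, and take

$$B=\begin{pmatrix}0&G^*\\-G&0\end{pmatrix},\qquad C=\begin{pmatrix}0&2G^*\\0&0\end{pmatrix}.$$

Then $C-B$ and $(C-B)C$ are self-adjoint and $C^2=0$, so (3.12) holds. One-sided corrections of this kind also occur in primal-dual methods [10]. The example shows that monotonicity of $C$ cannot be omitted from Theorem 3.8 or Corollary 3.10.

## 4. Numerical Examples

The following examples show that the two-search rule itself can fail. Both satisfy the hypotheses of [12, Theorem 3.3] once $r$ is small.

**Example 4.1.** *Two inclusions and an attracting cycle.* On $\mathbb R^2$, let

$$B_1(\xi,\eta)=\tfrac15(\eta-2\xi)_+(-2,1),\qquad B_2(\xi,\eta)=\tfrac15(\eta+2\xi)_+(2,1).$$

Each is the identity minus the projection onto a half-plane, so $\alpha=1$. Fix any $r\in(0,1)$ and $h\ge10/r$. Put

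$$p=(0,-h),\qquad S_1=[(-1,0),p],\qquad S_2=[(1,0),p],\qquad A_i=\mathcal N_{S_i}.$$

Then $\Gamma=\{p\}$. Let $t=2/(5+3r)$, so that $t>1/4>rt$, and set

$$a=(1-2rt,\,rt),\qquad b=(-1+2rt,\,rt),\qquad z=(-1,0).$$

*First search.* Near $a$ we have $B_1=0$. Also,

$$\langle a-z,p-z\rangle=2-2rt-hrt<0.$$

So $T_1x=z$ near $a$, and $\|a-T_1a\|>3/2$.

Next, $B_2a=t(2,1)$, so $T_2a$ is the projection of $(1-4rt,0)$ onto $S_2$. This lies within $1/h$ of $(1,0)$. Hence

$$\|a-T_2a\|\le\sqrt5\,rt+1/h<1.$$

The first search therefore selects $i=1$ near $a$.

*Second search.* At $a$, the correction with $B_2$ gives $b$. The correction with $B_1$ gives $b'=(-1+4r/5,-2r/5)$. Using $3rt=2-5t$, we find

$$\|a-b\|^2-\|a-b'\|^2=r^2\Big(11t^2+\frac{4t}5-\frac45\Big)>0,$$

since $t>1/4$. So the second search selects $j=2$ near $a$, and there $v_n=b+r(B_2x_n-B_2a)$.

The reflection $(\xi,\eta)\mapsto(-\xi,\eta)$ gives the corresponding statements near $b$. Lemma 3.3 applies with $\rho=r$. Thus, for every anchor, all sufficiently small weights and all $x_0$ near $a$, we have $x_{2n}\to a$ and $x_{2n+1}\to b$. Neither search ever has a tie.

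Table 1: The cycle and the two candidate distances in Example 4.1, from the formulas above.

| $r$ | $a$ | borrowed: $\lVert a-b\rVert$ | matching: $\lVert a-b'\rVert$ |
|---|---|---|---|
| 0.1 | $(49/53,\ 2/53)$ | 1.8491 | 1.8462 |
| 0.5 | $(9/13,\ 2/13)$ | 1.3846 | 1.3399 |
| 0.9 | $(41/77,\ 18/77)$ | 1.0649 | 1.0063 |

There is also a single system in $\ell_2$ on which the algorithm fails for every $r\in(0,1)$. Translate $p$ to the origin and take the direct sum of these systems over $h=1,2,\dots$. Given $r$, choose $u$ and $x_0$ as above in one block with $h\ge10/r$. All the other blocks remain zero.

**Example 4.2.** *Three linear inclusions and unbounded iterates.* On $\mathbb R^2$, let

$$B_1=B_2=\begin{pmatrix}13&0\\0&0\end{pmatrix},\qquad B_3=\begin{pmatrix}13&-12\\5&1\end{pmatrix}.$$

All three are inverse strongly monotone; for $B_3$ this holds because its symmetric part is positive definite. Put

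$$A_1=\mathcal N_{\mathbb R(-2r,1)},\qquad A_2=\mathcal N_{\mathbb R(2r,1)},\qquad A_3=\tfrac12(B_3^*-B_3).$$

Then $\Gamma=\{0\}$. Consider $x=(\pm2rs,1)$ with $|s-1|\le1/20$. The estimates below are uniform in $s$ as $r\to0$.

*First search.* The step onto the opposite line has residual

$$d=(d_1,d_2)=(1+s)(\pm2r,\,4r^2)+O(r^3),$$

of norm at least $3.9r+O(r^2)$. The step onto the nearer line has length at most $0.1r+O(r^2)$. The third step has length at most

$$r\|(A_3+B_3)x\|=\tfrac12\sqrt{53}\,r+O(r^2),$$

and $\frac12\sqrt{53}<3.7$. So the opposite line is selected.

*Second search.* We have

$$\|d-rB_3d\|^2-\|d-rB_1d\|^2=r^2d_1^2\big(25\pm28+O(r)\big).$$

Thus $B_3$ is used for the upper sign, and $B_1=B_2$ for the lower sign. In both cases the first coordinate of $v$ is $\mp2r+O(r^2)$. Its second coordinate is

$$1+6(1+s)r^2+O(r^3)\quad\text{or}\quad1-4(1+s)r^2+O(r^3),$$

respectively.

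So $v$ is a positive multiple of a point of the same form, with the opposite sign. The update is positively homogeneous, and for small $r$ every two steps multiply the second coordinate by at least $1+3r^2$. Take $x_0=(2r,1)$ and $u=0$. The anchor contributes only the factor $\prod_{k<n}(1-\beta_k)$. Hence $\|x_n\|\to\infty$ for every sufficiently small $r$ and every choice of the weights.

In particular, the common kernel assumption cannot be dropped from Corollary 3.11. We do not know whether two fixed linear forward operators can cause failure at arbitrarily small stepsizes. The classification of nonlinear corrections for a fixed forward operator that is not skew also remains open.
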